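# A SHORT PROOF OF THE ANOMALY HIERARCHY FOR ITERATIVE AND CONSISTENT STRATEGIES

Claude

*Autonomous unpublished manuscript*

### Abstract

A strategy for inductive inference reads the values of a recursive function and guesses programs for it. Miyahara proved that iterative and consistent strategies become more powerful with each additional anomaly allowed to them, by reducing the question to a theorem of Case and Smith. We give a self-contained proof, for any acceptable numbering. Its lower bound repeats a single search for a large hypothesis, and never runs a hypothesis or looks for a mind change. We also reprove Miyahara's theorem that remembering a fixed positive number of hypotheses is no better than remembering one, using padding for only one program.

## 1. Introduction

In Gold's model of inductive inference [7], a *strategy* receives the examples $(x,f(x))$ of a recursive function $f$ and answers each with a program, its *hypothesis*. It succeeds if the hypotheses settle on a program for $f$. If the final program may fail on $n$ inputs, called *anomalies*, one obtains the identification type $EX^n$. Case and Smith [5] showed that these types increase strictly with $n$. Wiehagen [12] and Jantke and Beick [8] studied restrictions on the strategy. An *iterative* strategy sees only its last hypothesis and the current example, and a *consistent* strategy must respect the examples already received.

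Miyahara [10] proved that the anomaly hierarchy persists under these restrictions. His proof cites [5] for its hard part: the set $F^{k+1}$ of functions $f$ computed by the program $f(0)$ with at most $k+1$ anomalies is not in $EX^k$. The construction in [5] has two ways of defeating a strategy. It tries to force a mind change, and it also runs the current hypothesis on marked inputs, diagonalizing and moving a marker when a computation halts. Its verification must cover infinitely many mind changes, infinitely many diagonalizations against one hypothesis, and markers that come to rest.

Here these are replaced by one aim, to make the strategy output a *large number*. This is always possible, because finitely many programs take only finitely many values on a finite set of inputs. The construction never runs a hypothesis or compares two hypotheses, and the strategy need not be made total first. Section 4 gives this argument and derives Miyahara's general hierarchy theorem and its five instances. Section 3 treats the other theorem announced in his abstract, on the number of remembered hypotheses.

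Several ingredients are borrowed. The sets $F^n$, and the self-referential program that leaves a gap while it goes on writing, come from [5]. Trying different values in an open cell to force mind changes goes back to Barzdin [2]; see also the formalization [1]. Searching for a large program is familiar from work on program size [3, 6]. What we offer is the use of that search as the only action of the gap construction. Case, Jain and Sharma [4] study anomalies for limiting programs, which cannot be run in the usual way. We have not been able to consult their proofs, and we claim no priority for avoiding simulation. Storing earlier hypotheses in the current one is credited to Jantke in [10]. Kötzing and Seidel [9] use padding in a similar way for learners with memory states.

## 2. Preliminaries

Let $N=\{0,1,2,\dots\}$. We write $\mathcal P^j$ for the partial recursive functions of $j$ variables, $\mathcal P$ for $\mathcal P^1$, and $\mathcal R$ for the total members of $\mathcal P$. Fix an acceptable numbering $(\varphi_i)$ of $\mathcal P$.

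Finite sequences are identified with their codes, and a total function with its sequence of values. Juxtaposition denotes concatenation, $|\sigma|$ is the length of $\sigma$, and $a^j$ consists of $j$ copies of $a$. The *initial segments* of $f$ are the sequences $f[t]=(f(0),\dots,f(t))$.

An *anomaly* of a program $p$ for $f$ is an $x$ at which $\varphi_p(x)$ is undefined or differs from $f(x)$. We write $\varphi_p=^n f$ if there are at most $n$ anomalies. Here $n\in N\cup\{*\}$, and "at most $*$" means "finitely many". Put
$$F^n:=\{f\in\mathcal R\mid \varphi_{f(0)}=^n f\}.$$

An *identification type* is a class of subsets of $\mathcal R$.

DEFINITION 2.1. A set $U\subseteq\mathcal R$ belongs to $EX^n$ iff there is $S\in\mathcal P$ such that, for every $f\in U$, the values $S(f[t])$ are all defined and are eventually equal to one program $p$ with $\varphi_p=^n f$.

Apart from the s-m-n theorem, we use only two textbook facts about acceptable numberings (see [11]).

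* *Recursion theorem.* If an algorithm with parameter $e$ enumerates the graph of a partial function $\psi_e$, then $\varphi_e=\psi_e$ for some $e$.
* *Padding lemma.* From any program one can effectively generate an infinite increasing list of programs for the same function.

## 3. Iterative Strategies That Remember Several Hypotheses

Let $\mathrm{last}_j(w)$ consist of the last $j$ entries of $w$, or be $w$ itself if $|w|<j$.

DEFINITION 3.1. Let $m,n\ge1$. Given $S\in\mathcal P^3$ and pairs of data $d_0,d_1,\dots$, define
$$h_0:=0,\qquad w_t:=\mathrm{last}_m(h_0,\dots,h_t),\qquad h_{t+1}:=S(w_t,d_t).$$

(1) $U\in ITE_{m,n}$ iff there is $S$ such that, for all $f\in U$, the hypotheses obtained from $d_t=(t,\mathrm{last}_n(f[t]))$ are defined and converge to a program for $f$.

(2) $U\in ITE^{arb}_{m,n}$ iff there is $S$ for which the same holds for all $f\in U$ and all permutations $(x_0,x_1,\dots)$ of $N$, with
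$$d_t=\big(\mathrm{last}_n(x_0,\dots,x_t),\ \mathrm{last}_n(f(x_0),\dots,f(x_t))\big).$$

THEOREM 3.1 ([10, Theorem 3.1]). *For all $m,n\ge1$, we have $ITE_{m,n}=ITE_{1,n}$ and $ITE^{arb}_{m,n}=ITE^{arb}_{1,n}$.*

PROOF. A strategy can ignore its older hypotheses, which gives $\supseteq$.

For the converse, call a sequence of length between $1$ and $m$ a *window*. Take an infinite recursive set $Z$ of programs for $\varphi_0$, with $0\in Z$. For each $p\notin Z$, give the window $p^m$ the name $p$. The remaining windows form an infinite recursive set containing the one-entry window $(0)$. Name them effectively and bijectively by the elements of $Z$, giving $(0)$ the name $0$. The naming is a recursive bijection $\pi$ from windows to $N$.

Given $S$, define a strategy $T$ that remembers one hypothesis by
$$T\big((\pi(w)),d\big):=\pi\big(\mathrm{last}_m(w\,S(w,d))\big).$$
By induction, on either kind of data the hypotheses of $T$ are $\pi(w_0),\pi(w_1),\dots$. If $S$ converges to $p$, then eventually $w_t=p^m$, so $T$ converges to $\pi(p^m)$. Either this number is $p$, or both it and $p$ lie in $Z$. In both cases it computes $\varphi_p$. $\square$

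The proof in [10] codes each window into a program equivalent to its last entry. This is more than is needed. In a convergent run the window is eventually some $p^m$, and for this window the name $p$ is already available. Thus only the program $0$ is padded, and neither the first step nor the arbitrary order needs a separate case. Moreover, $T$ reaches the *same final program* as $S$ on every identified function other than $\varphi_0$.

## 4. The Anomaly Hierarchy for Iterative and Consistent Strategies

Suppose the examples of $f$ arrive in the order $x_0,x_1,\dots$, and a strategy computes $h_{t+1}$ from the first $t+1$ of them. It is *iterative* if it is given by some $S\in\mathcal P^3$ through
$$h_0=0,\qquad h_{t+1}=S(h_t,x_t,f(x_t)).$$
It is *$n$-consistent* on this run if, for every $t$, the program $h_{t+1}$ has at most $n$ anomalies among $x_0,\dots,x_t$.

DEFINITION 4.1. Let $n\in N\cup\{*\}$. Each type below consists of the sets $U\subseteq\mathcal R$ for which one strategy, on every $f\in U$ and in each indicated order, has all its hypotheses defined, converges to some $p$ with $\varphi_p=^n f$, and meets the indicated requirement.

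| Type | Order of examples | Requirement |
|---|---|---|
| $IT^n$ | $0,1,2,\dots$ | iterative |
| $IT^{arb,n}$ | every permutation of $N$ | iterative |
| $CONS^n$ | $0,1,2,\dots$ | $n$-consistent |
| $CONS^{arb,n}$ | every permutation of $N$ | $n$-consistent |
| $CONS\text{-}IT^{arb,n}$ | every permutation of $N$ | both |

All the separations come from the following lemma.

LEMMA 4.1. *Let $k\in N$ and $S\in\mathcal P$. Suppose that every $f\in F^{k+1}$ has an initial segment $\tau$ with $S(\tau)$ defined and $\varphi_{S(\tau)}=^k f$. Then $S$ takes arbitrarily large values on the initial segments of some $g\in F^0$.*

PROOF. By the recursion theorem, there is a program $e$ whose values are written into cells $0,1,2,\dots$ as follows. Write $e$ in cell $0$, and then repeat this round.

> Let $\sigma$ be the sequence written so far. Leave the next $k+1$ cells empty, and call them the *gap*. Search, by dovetailing, for a number $a$ and an initial segment $\tau$ of $\sigma a^{k+1}0^\infty$ such that $S(\tau)$ is defined and
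> $$S(\tau)>|\sigma|.$$
> At each computation step of the search, write $0$ in the first empty cell beyond the gap. When the search succeeds, fill the gap with $a$'s and append $|\tau|$ more zeros, so that the written sequence extends $\tau$.

Suppose some round never ends. Then $\varphi_e$ consists of $\sigma$, the empty gap, and zeros. Choose $a$ outside the finite set of values that $\varphi_0,\dots,\varphi_{|\sigma|}$ take on the gap, and put $f:=\sigma a^{k+1}0^\infty$. This function is recursive, has $f(0)=e$, and agrees with $\varphi_e$ outside the gap. So $f\in F^{k+1}$, and by assumption $\varphi_{S(\tau)}=^k f$ for some initial segment $\tau$ of $f$. But every program $p\le|\sigma|$ fails for $f$ on all $k+1$ cells of the gap. Hence $S(\tau)>|\sigma|$ and the search succeeds, a contradiction.

Thus every round ends, so $g:=\varphi_e$ is total and lies in $F^0$. Each round supplies an initial segment $\tau$ of $g$ with $S(\tau)>|\sigma|$, and $|\sigma|$ increases from round to round. $\square$

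The functions $\varphi_0,\dots,\varphi_{|\sigma|}$ occur only in the verification, where the choice of $a$ need not be effective. This is why the construction never has to find out what a hypothesis computes.

THEOREM 4.2 ([10, Theorem 4.1]). *Let $ID^n$, for $n\in N\cup\{*\}$, be identification types such that*

(a) $ID^k\subseteq ID^{k+1}\subseteq ID^*$ *for all $k\in N$,*

(b) $ID^k\subseteq EX^k$ *for all $k\in N$,*

(c) $F^n\in ID^n$ *for all $n\in N\cup\{*\}$.*

*Then*

(1) $ID^{k+1}\not\subseteq EX^k$ *for all $k\in N$,*

(2) $F^*\in ID^*\setminus\bigcup_{k\in N}ID^k$,

(3) $ID^0\subsetneq ID^1\subsetneq\cdots\subsetneq\bigcup_{k\in N}ID^k\subsetneq ID^*$.

PROOF. A strategy identifying $F^{k+1}$ in the sense of $EX^k$ would satisfy the assumption of Lemma 4.1. It would then fail to converge on some $g\in F^0\subseteq F^{k+1}$, which is impossible. So neither $F^{k+1}$ nor its superset $F^*$ is in $EX^k$, and by (b) neither is in $ID^k$. With (c), this gives (1), (2) and the strictness in (3). The inclusions in (3) follow from (a). $\square$

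COROLLARY 4.3 ([10, Corollary 4.2]). *Let $ID^n$ be any of the five families in Definition 4.1. Then $F^n\in ID^n$ for all $n\in N\cup\{*\}$, and conclusions (1)–(3) of Theorem 4.2 hold.*

(In item (2) of the cited corollary we read $EX^k$ for $EX^*$, in agreement with the theorem it applies. All five families lie inside $EX^*$.)

PROOF. Allowing more anomalies weakens every requirement, so (a) holds. The hypotheses of an iterative strategy can be recomputed from the examples received, and $0,1,2,\dots$ is one of the permutations. Hence
$$CONS\text{-}IT^{arb,n}\subseteq ID^n\subseteq EX^n .$$
This gives (b), and it reduces (c) to $F^n\in CONS\text{-}IT^{arb,n}$. For this we use a strategy that tabulates its examples until it sees $f(0)$.

List the finite functions $D$, given as tables, effectively and without repetition, beginning with $\emptyset$. Put $q(\emptyset):=0$. For each later $D$, use the s-m-n theorem and padding to compute a program $q(D)$, larger than all earlier ones, with
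$$\varphi_{q(D)}=\begin{cases}\varphi_{D(0)}&\text{if }0\in\operatorname{dom}D,\\ D&\text{otherwise.}\end{cases}$$
Since $q$ is recursive and injective, the following rule, for $x\notin\operatorname{dom}D$, defines a partial recursive strategy:
$$S(q(D),x,y):=\begin{cases}q(D)&\text{if }0\in\operatorname{dom}D,\\ q(D\cup\{(x,y)\})&\text{otherwise.}\end{cases}$$

Let $f\in F^n$ be presented in any order. Before $(0,f(0))$ arrives, each hypothesis produced agrees with all examples received. From its arrival on, the hypothesis is one fixed program for $\varphi_{f(0)}$, which has at most $n$ anomalies altogether. So $S$ is iterative and $n$-consistent, and it converges as required. Theorem 4.2 now applies. $\square$

### References

[1] BALBACH, F. J.: *Some Classical Results in Inductive Inference of Recursive Functions*, Archive of Formal Proofs (2020), theory LIM_BC.

[2] BARZDIN, J.: *Two Theorems on the Limiting Synthesis of Functions* (in Russian), Latv. Gos. Univ. Uch. Zapiski, 210 (1974), 82–88.

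[3] BLUM, M.: *On the Size of Machines*, Information and Control, 11 (1967), 257–265.

[4] CASE, J., JAIN, S. and SHARMA, A.: *On Learning Limiting Programs*, Proc. COLT (1992), doi:10.1145/130385.130407.

[5] CASE, J. and SMITH, C.: *Comparison of Identification Criteria for Machine Inductive Inference*, Theoretical Computer Science, 25 (1983), 193–220.

[6] CHEN, K.: *Tradeoffs in the Inductive Inference of Nearly Minimal Size Programs*, Information and Control, 52 (1982), 68–86.

[7] GOLD, E. M.: *Language Identification in the Limit*, Information and Control, 10 (1967), 447–474.

[8] JANTKE, K. P. and BEICK, H.-R.: *Combining Postulates of Naturalness in Inductive Inference*, Elektronische Informationsverarbeitung und Kybernetik, 17 (1981), 465–484.

[9] KÖTZING, T. and SEIDEL, K.: *Learning Languages in the Limit from Positive Information with Finitely Many Memory Changes*, arXiv:2010.04782 (2020).

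[10] MIYAHARA, T.: *Inductive Inference by Iteratively Working and Consistent Strategies with Anomalies*, Bulletin of Informatics and Cybernetics, 22 (1987), 171–177.

[11] ROGERS, H. JR.: *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, 1967.

[12] WIEHAGEN, R.: *Limes-Erkennung rekursiver Funktionen durch spezielle Strategien*, Elektronische Informationsverarbeitung und Kybernetik, 12 (1976), 93–99.
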